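# A Sharp Dimension-Free Alignment Bound for Context-Dependent Kernels and Entropic Gromov–Wasserstein Matching

Claude

*Autonomous unpublished manuscript*

**Abstract—**Context-dependent kernels and entropic Gromov–Wasserstein plans are soft matchings which minimize a squared distortion plus an entropy term of weight ε. The entropy blurs the matching. Its cost is usually removed by subtracting the optimal energies of matching each object with itself, which yields a debiased score $S_\varepsilon$.

We determine in this paper how much alignment such a score guarantees. For arbitrary square-integrable contexts, the debiased energy of any matching is at least an explicit function of the singular values of its residual, and Gaussian objects give equality for every finite spectrum. In particular, a globally optimal matching aligns symmetric contexts, in operator norm, up to $\sqrt{S_\varepsilon}+\sqrt\varepsilon/2$, whatever the number of points or the dimension. It follows that graphons approach each other in cut distance if and only if $S_\varepsilon\to0$ for every ε. We also show that a compactly supported measure on $\mathbb R^d$, with squared Euclidean context, is separated by $S_\varepsilon$ from all non-isometric such measures when $\varepsilon<16\lambda^2$. Here λ is the least eigenvalue of its covariance, and the constant 16 is optimal.

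**Index Terms—**Context-Dependent Kernels, Graph Matching, Entropic Regularization, Gromov–Wasserstein Divergence, Cut Distance, Random Matrices.

## 1 INTRODUCTION

Many objects in pattern analysis are sets of points equipped with features and with pairwise relations, or *contexts*. Convolution kernels [2] compare such sets without aligning them, while kernels based on a hard assignment may fail to be positive definite [3]. Soft matchings lie between the two. Sahbi, Audibert and Keriven [1] define their context-dependent kernel (CDK) as a joint distribution on pairs of points, chosen to balance feature fidelity, context preservation and entropy. They prove uniqueness and positive definiteness when the context weight is small. With prescribed marginals, the same energy underlies graduated assignment [4] and the entropic and fused versions [6], [7] of the Gromov–Wasserstein (GW) distance [5].

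Two families of results are available for this energy. The first concerns its value and its computation. It includes duality and sample complexity for Euclidean data [13], algorithms [10], duality on finite spaces [14], and closed forms for Gaussian measures [12].

The second concerns its meaning. Entropy gives a positive cost even to the comparison of an object with itself. For linear transport costs with a positive universal Gibbs kernel, subtracting the two self-costs produces a divergence which vanishes only on equal measures [8]. The same correction was proposed for GW in [9], [10]. The closest work to ours is by Houry, Feydy and Vialard [11]. They prove that the corrected score $S_\varepsilon$ is nonnegative for contexts of negative type, and they show that it can vanish on non-isometric objects. For squared Euclidean contexts, they recover separation when $\varepsilon\max(1,\log(1/\varepsilon))\le C\lambda^2$, where λ is a least covariance eigenvalue and $C$ depends on the dimension and the diameter. They point out that this criterion has no infinite-dimensional version.

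### 1.1 Motivation

The premise of [1] is that a low context-dependent energy reflects a good alignment. The same premise is used whenever $S_\varepsilon$ serves as a loss. What can be said about a matching whose debiased energy is small?

The entropy of an object with $n$ points is at most $\log n$, so an optimal matching has squared distortion at most $S_\varepsilon+\varepsilon\log n$. At a fixed ε, this says nothing for large objects. The difficulty is real: Section 2.4 gives pairs with $S_\varepsilon=0$ whose distortion is arbitrarily large. We show, however, that such an unnoticed distortion is always spread over many directions, each carrying at most $\sqrt\varepsilon/2$ in the symmetric case. Any direction which carries more is charged, and we find the exact minimal charge.

### 1.2 Contribution

Our main result, Proposition 1, bounds the debiased energy of every matching from below in terms of the spectrum of its residual. It holds for every $\varepsilon>0$ and for any finite family of square-integrable contexts, which may be indefinite or directed as in [1]. Proposition 2 shows that it cannot be improved for any finite spectrum. The consequences are as follows.

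- Every global minimizer of the CDK energy, with context weight α and entropy weight β, aligns each context up to $\sqrt{\beta/\alpha}$ in operator norm, for a database of any size (Section 3.1).
- Among symmetric contexts with given singular values, Gaussian ones have the largest entropic self-cost (Section 3.1).
- For graphons, the cut distance is at most $\sqrt{S_\varepsilon}+\sqrt\varepsilon/2$, and the family $(S_\varepsilon)_{\varepsilon>0}$ determines the cut topology (Section 3.2).
- Two bounded symmetric contexts with $S_\varepsilon=0$ have a common quotient carrying all their eigenvalues of modulus above $\sqrt\varepsilon/2$. This gives the optimal separation threshold for Euclidean shapes (Section 3.3).

The proof writes the self-costs as exponents of second moments with respect to a large Gaussian matrix. Averaging a positive definite kernel over sequences with a fixed histogram is an idea used by Cuturi [15] for linear costs. The new step is a change of measure which forces the Gaussian matrix to nearly annihilate a random subspace. Such a matrix already has many small singular values, so the change costs almost nothing. It nevertheless discounts the large singular values of the residual by exactly the right amount.

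Section 2 states and proves the bound and its optimality. Section 3 gives the applications, Section 4 discusses the scope of the results, and Section 5 concludes.

## 2 ALIGNMENT IN CONTEXT-DEPENDENT MATCHING

### 2.1 Objects and Residuals

*Definition 1 (Objects):* an object $\mathbf X$ consists of a standard Borel probability space $(X,\mu)$, a feature map $f\in L^2(\mu;\mathcal H)$ into a separable Hilbert space, and real contexts $A^1,\dots,A^m\in L^2(\mu\otimes\mu)$. It is *plain* if $f=0$, $m=1$ and its context is symmetric.

Let $\mathbf Y$ be a second object, with space $(Y,\nu)$, contexts $B^1,\dots,B^m$, and a feature map into $\mathcal H$ also written $f$. A *matching* is an element π of the set $\Pi(\mu,\nu)$ of couplings. Its $a$-th *residual* is

$$R^a_\pi\big((x,y),(x',y')\big)=A^a(x,x')-B^a(y,y'),$$

viewed as an integral operator on $L^2(\pi)$. We write $s_1\ge s_2\ge\cdots$ for singular values, $\|\cdot\|_{\rm op}=s_1$, and $\|\cdot\|$ for the Hilbert–Schmidt norm. We use Mirsky's inequality $\sum_i(s_i(R)-s_i(R'))^2\le\|R-R'\|^2$ [19]. We also write

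$$\langle A,B\rangle_\pi=\iint A(x,x')B(y,y')\,d\pi(x,y)\,d\pi(x',y').$$

### 2.2 Energy and Debiasing

Fix $\varepsilon>0$ and let $I(\pi)=\mathrm{KL}(\pi\,|\,\mu\otimes\nu)$. The energy of a matching is

$$F(\pi)=\int\|f(x)-f(y)\|^2d\pi+\sum_a\|R^a_\pi\|^2+\varepsilon I(\pi),$$

and $\mathrm{GW}_\varepsilon(\mathbf X,\mathbf Y)=\inf_\pi F(\pi)$. The debiased energy and the debiased score are

$$\Delta(\pi)=F(\pi)-\tfrac12\mathrm{GW}_\varepsilon(\mathbf X,\mathbf X)-\tfrac12\mathrm{GW}_\varepsilon(\mathbf Y,\mathbf Y),\qquad S_\varepsilon(\mathbf X,\mathbf Y)=\inf_\pi\Delta(\pi).$$

For $\tau>0$ and $s\ge0$, define

$$g_\tau(s)=\inf_{0<u\le1}\big(us^2-\tau^2\log u\big)=\begin{cases}s^2,&s\le\tau,\\ \tau^2+\tau^2\log(s^2/\tau^2),&s\ge\tau,\end{cases}\tag{1}$$

and $\psi_\tau(s)=s^2-g_\tau(s)$. Since $\log(s/\tau)\le s/\tau-1$, we have $\psi_\tau(s)\ge(s-\tau)_+^2$ and $g_\tau(s)\le2\tau s$.

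### 2.3 The Alignment Bound

**Proposition 1:** *Let $\mathbf X,\mathbf Y$ be two objects. Set $\tau_a^2=\varepsilon/4$ if $A^a$ and $B^a$ are both symmetric, and $\tau_a^2=\varepsilon/2$ otherwise. Every matching π satisfies*

$$\Delta(\pi)\ \ge\ \sum_a\sum_i\psi_{\tau_a}\big(s_i(R^a_\pi)\big).\tag{2}$$

*In particular $\Delta(\pi)\ge0$ and, for every $a$,*

$$\|R_\pi^a\|_{\rm op}\le\sqrt{\Delta(\pi)}+\tau_a.\tag{3}$$

By clipping singular values at $\tau_a$, inequality (2) splits each residual into a part of operator norm at most $\tau_a$ and a part of squared $L^2$ norm at most $\Delta(\pi)$. Neither bound involves the size of the objects or the magnitude of their contexts.

*Proof:* We may assume $I(\pi)<\infty$. Since $\|R\|^2=\sum_is_i(R)^2$, inequality (2) is equivalent to

$$\tfrac12\mathrm{GW}_\varepsilon(\mathbf X,\mathbf X)+\tfrac12\mathrm{GW}_\varepsilon(\mathbf Y,\mathbf Y)\le G(\pi),\tag{4}$$

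where

$$G(\pi)=\int\|f(x)-f(y)\|^2d\pi+\sum_{a,i}g_{\tau_a}\big(s_i(R^a_\pi)\big)+\varepsilon I(\pi).$$

We rely on the following lemma, whose proof comes afterwards.

**Lemma 1:** *Let $\mathbb M_N$ be the space of real symmetric $N\times N$ matrices, with $\tau^2=\varepsilon/4$, or the space of all real $N\times N$ matrices, with $\tau^2=\varepsilon/2$. Let ξ be a standard Gaussian vector of $\mathbb M_N$ for the Frobenius inner product. Fix $r\ge1$, numbers $s_1,\dots,s_r\ge0$ and $\eta>0$. There are a constant $C$ and functions $b_N:\mathbb M_N\to(0,\infty)$ such that, with $\kappa_N(z)=\mathbb E\big[b_N(\xi)e^{\mathrm i\langle\xi,z\rangle}\big]$:*

*(a) $\|b_N(\xi)\|_{L^p}\le e^{Cp}$ for all $N$ and all $p\ge1$;*

*(b) $\kappa_N(z)$ is real and positive for all $z\in\mathbb M_N$;*

*(c) as $N\to\infty$, uniformly over the $z\in\mathbb M_N$ whose singular values are the numbers $\sqrt{2N/\varepsilon}\,s_i$ completed by zeros,*

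$$-\frac\varepsilon N\log\kappa_N(z)\le\sum_i\big(g_\tau(s_i)+\eta s_i^2\big)+o(1).$$

*Step 1: finite objects and rational π.* Here we may take $\mathcal H$ finite-dimensional. Let $N\to\infty$ along the multiples of a common denominator of π. Let $\mathbf x\in X^N$ be uniform among the sequences with empirical distribution μ. Let $\mathbf y\in Y^N$ be defined likewise from ν, independently. By the method of types [17, Ch. 11], for every $\rho\in\Pi(\mu,\nu)$ with denominator $N$,

$$\mathbb P\big((x_j,y_j)_{j\le N}\text{ has empirical distribution }\rho\big)=e^{-NI(\rho)+O(\log N)},\tag{5}$$

uniformly in ρ, and there are polynomially many such ρ.

Write $A[\mathbf x]=(A(x_j,x_k))_{j,k\le N}$. On the event in (5), the nonzero singular values of $A^a[\mathbf x]-B^a[\mathbf y]$ are $N$ times those of $R^a_\rho$.

For each $a$, let $\xi_a$ be standard Gaussian in the space $\mathbb M_N$ which corresponds to $\tau_a$. Let $\zeta_1,\dots,\zeta_N$ be standard Gaussian in $\mathcal H$. All these variables are independent. Define

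$$\Phi_{\mathbf X}=\mathbb E_{\mathbf x}\exp\Big(\mathrm i\sqrt{\tfrac2\varepsilon}\sum_j\langle\zeta_j,f(x_j)\rangle+\mathrm i\sqrt{\tfrac2{\varepsilon N}}\sum_a\langle\xi_a,A^a[\mathbf x]\rangle\Big),$$

and $\Phi_{\mathbf Y}$ in the same way. Both have modulus at most 1. If $\mathbf x'$ is an independent copy of $\mathbf x$, integrating out the Gaussian variables gives

$$\mathbb E|\Phi_{\mathbf X}|^2=\mathbb E_{\mathbf x,\mathbf x'}\exp\Big(-\frac1\varepsilon\sum_j\|f(x_j)-f(x'_j)\|^2-\frac1{\varepsilon N}\sum_a\|A^a[\mathbf x]-A^a[\mathbf x']\|^2\Big).$$

Grouping the pairs by empirical distribution and using (5), we obtain

$$\mathbb E|\Phi_{\mathbf X}|^2\le\exp\Big(-\frac N\varepsilon\mathrm{GW}_\varepsilon(\mathbf X,\mathbf X)+O(\log N)\Big),\tag{6}$$

and likewise for $\mathbf Y$.

Now apply Lemma 1, for each $a$, to the singular values of $R^a_\pi$. This gives functions $b^a_N$ and $\kappa^a_N$. With $b=\prod_ab^a_N(\xi_a)$,

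$$\mathbb E\big[b\,\Phi_{\mathbf X}\overline{\Phi_{\mathbf Y}}\big]=\mathbb E_{\mathbf x,\mathbf y}\Big[e^{-\sum_j\|f(x_j)-f(y_j)\|^2/\varepsilon}\prod_a\kappa^a_N\Big(\sqrt{\tfrac2{\varepsilon N}}\big(A^a[\mathbf x]-B^a[\mathbf y]\big)\Big)\Big].$$

The integrand is positive by (b), so we may keep only the pairs whose empirical distribution is π. Then (5) and (c) give

$$\mathbb E\big[b\,\Phi_{\mathbf X}\overline{\Phi_{\mathbf Y}}\big]\ge\exp\Big(-\frac N\varepsilon\Big(G(\pi)+\eta\sum_a\|R^a_\pi\|^2+o(1)\Big)\Big).\tag{7}$$

On the other hand, let $p,q>1$ be conjugate exponents. Hölder's inequality, the bound $|\Phi_{\mathbf X}\Phi_{\mathbf Y}|^q\le|\Phi_{\mathbf X}\Phi_{\mathbf Y}|$ and the Cauchy–Schwarz inequality give

$$\mathbb E\big[b\,\Phi_{\mathbf X}\overline{\Phi_{\mathbf Y}}\big]\le\|b\|_{L^p}\big(\mathbb E|\Phi_{\mathbf X}|^2\ \mathbb E|\Phi_{\mathbf Y}|^2\big)^{1/(2q)}.\tag{8}$$

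By (a) and independence, $\|b\|_{L^p}$ is bounded in $N$. Combining (6), (7) and (8), and letting $N\to\infty$, we get

$$\frac1{2q}\big(\mathrm{GW}_\varepsilon(\mathbf X,\mathbf X)+\mathrm{GW}_\varepsilon(\mathbf Y,\mathbf Y)\big)\le G(\pi)+\eta\sum_a\|R^a_\pi\|^2.$$

Letting $q\to1$ and $\eta\to0$ proves (4).

*Step 2: finite objects and arbitrary π.* Approximate π by rational distributions, and give the objects the corresponding marginals. Both $F$ and $G$ are continuous on the simplex of joint distributions. By compactness, the self-costs are lower semicontinuous in the marginals. Hence (4) passes to the limit.

*Step 3: general objects.* Take increasing finite partitions generating the σ-fields of $X$ and $Y$. Averaging features and contexts over the cells defines finite objects $\mathbf X_n,\mathbf Y_n$, and π induces a matching $\pi_n$ with $I(\pi_n)\le I(\pi)$. Averaging preserves symmetry, so Step 2 applies with the original thresholds $\tau_a$.

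The averaged features and contexts converge in $L^2$. Since $|g_\tau(s)-g_\tau(s')|\le|s^2-s'^2|$, Mirsky's inequality gives $\limsup G(\pi_n)\le G(\pi)$.

A self-matching of $\mathbf X_n$ lifts to a self-matching of $\mathbf X$ whose density is constant on products of cells. The lift preserves $I$, and changes the other terms of $F$ by $o(1)$, uniformly in the matching. Thus $\mathrm{GW}_\varepsilon(\mathbf X,\mathbf X)\le\mathrm{GW}_\varepsilon(\mathbf X_n,\mathbf X_n)+o(1)$, and likewise for $\mathbf Y$. This proves (4), hence (2). Finally, (3) follows from $\psi_\tau(s)\ge(s-\tau)_+^2$. ∎

*Proof of Lemma 1:* Let $V$ be an $N\times r$ standard Gaussian matrix independent of ξ, and let $t>0$ be a constant chosen below. Let $\tilde{\mathbb P}$ be the law of $(\xi,V)$ tilted by a density proportional to $\exp(-\frac t{2N}\|\xi V\|^2)$. Define $b_N$ as the density of its ξ-marginal with respect to the original law. Integrating out $V$ gives

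$$b_N(\xi)\ \propto\ \det\big(\mathrm{Id}+\tfrac tN\xi^\top\xi\big)^{-r/2},\qquad\mathbb E\,b_N(\xi)=1.$$

*Proof of (a).* We use the concentration argument of Guionnet and Zeitouni [16]. The function $s\mapsto\log(1+ts^2/N)$ is $\sqrt{t/N}$-Lipschitz. By the Cauchy–Schwarz and Mirsky inequalities, $\log b_N$ is therefore $(r\sqrt t/2)$-Lipschitz on $\mathbb M_N$.

An $L$-Lipschitz function $h$ of a standard Gaussian vector satisfies $\mathbb Ee^{p(h-\mathbb Eh)}\le e^{p^2L^2/2}$. Since $\mathbb E\log b_N\le0$ by Jensen's inequality, we get $\mathbb E\,b_N^p\le e^{p^2r^2t/8}$.

*Proof of (b).* Under $\tilde{\mathbb P}$ and given $V$, the matrix ξ is a centered Gaussian vector with precision form $Q_V(\xi)=\|\xi\|^2+\frac tN\|\xi V\|^2$. Hence

$$\kappa_N(z)=\tilde{\mathbb E}\,e^{-Q_V^*(z)/2}>0,\qquad Q_V^*(z)=\sup_{\xi\in\mathbb M_N}\big(2\langle\xi,z\rangle-Q_V(\xi)\big).\tag{9}$$

*Proof of (c).* We first choose $t$. Under $\tilde{\mathbb P}$ and given ξ, the columns of $V$ are independent centered Gaussian vectors with covariance $\Sigma=(\mathrm{Id}+\frac tN\xi^\top\xi)^{-1}\preceq\mathrm{Id}$. So $V^\top V/N$ has conditional mean $(\operatorname{Tr}\Sigma/N)\,\mathrm{Id}_r$, and its entries have conditional variance at most $2/N$.

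Under the original law, the empirical distribution of the singular values of $\xi/\sqrt N$ converges weakly, in probability, to a quarter-circle law ϱ. This is Wigner's theorem in the symmetric case and the Marchenko–Pastur theorem in the other [20]. The same convergence holds under $\tilde{\mathbb P}$, because $\tilde{\mathbb P}(\xi\in E)\le\|b_N\|_{L^2}\mathbb P(\xi\in E)^{1/2}$. Consequently, in $\tilde{\mathbb P}$-probability,

$$\frac tNV^\top V\ \longrightarrow\ \Big(\int\frac t{1+tv^2}\,d\varrho(v)\Big)\mathrm{Id}_r.$$

The density of ϱ is positive at 0, so this integral tends to infinity with $t$. Fix $t$ such that it exceeds $2/\eta$. The event $\mathcal G=\{\frac tNV^\top V\succeq\frac2\eta\mathrm{Id}_r\}$ then has $\tilde{\mathbb P}$-probability tending to 1.

Let $W$ be the orthogonal projector onto the range of $V$, and let $W^\perp=\mathrm{Id}-W$. Both $\tilde{\mathbb P}$ and $\mathcal G$ are invariant under $(\xi,V)\mapsto(O\xi O^\top,OV)$ for orthogonal $O$. Given $\mathcal G$, the matrix $W$ is therefore a uniformly distributed projector of rank $r$.

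Let $\mathcal P$ be the orthogonal projection of $\mathbb M_N$ onto $\{\xi:\xi W=0\}$. It is $\mathcal P\xi=W^\perp\xi W^\perp$ in the symmetric case and $\mathcal P\xi=\xi W^\perp$ in the other. In both cases $\|\xi-\mathcal P\xi\|^2\le2\|\xi W\|^2$. On $\mathcal G$ we have $\frac tNVV^\top\succeq\frac2\eta W$, so that

$$Q_V(\xi)\ge\|\mathcal P\xi\|^2+\eta^{-1}\|\xi-\mathcal P\xi\|^2,\qquad\text{hence}\qquad Q_V^*(z)\le\|\mathcal Pz\|^2+\eta\|z\|^2.\tag{10}$$

Write $z=\sqrt{2N/\varepsilon}\;U'SU^\top$, where $U$ and $U'$ have $r$ orthonormal columns. In the symmetric case take $U'=U$ and $S=\mathrm{diag}(\pm s_i)$, and otherwise take $S=\mathrm{diag}(s_i)$. With $T=U^\top W^\perp U$, we have $\frac12\|\mathcal Pz\|^2=\frac N\varepsilon h(T)$, where

$$h(T)=\operatorname{Tr}(STST)\ \text{ in the symmetric case},\qquad h(T)=\operatorname{Tr}(S^2T)\ \text{ otherwise}.$$

Given $\mathcal G$ and for $N\ge2r+1$, the matrix $T$ has the matrix beta distribution with parameters $((N-r)/2,\,r/2)$ [18, Section 3.3]. Its density on $\{0\prec T\prec\mathrm{Id}_r\}$ is

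$$c_N\,(\det T)^{(N-2r-1)/2}\det(\mathrm{Id}_r-T)^{-1/2}.$$

Since $\det T\le1$, we have $c_N\ge c_{2r+1}>0$. Restrict the expectation in (9) to $\mathcal G$ and to a small neighborhood of a fixed $T_0$ with $0\prec T_0\prec\mathrm{Id}_r$. Using (10), and shrinking the neighborhood after letting $N\to\infty$, we obtain

$$\limsup_N\ \sup_z\Big(-\frac\varepsilon N\log\kappa_N(z)\Big)\le h(T_0)-\frac\varepsilon2\log\det T_0+\eta\sum_is_i^2.$$

Here the supremum is over the $z$ with a given $S$, and there are finitely many choices of $S$.

Take $T_0=\mathrm{diag}(\sqrt{u_i})$ in the symmetric case and $T_0=\mathrm{diag}(u_i)$ in the other, with $0<u_i<1$. In both cases the first two terms equal $\sum_i(u_is_i^2-\tau^2\log u_i)$. Taking the infimum as in (1) proves (c). ∎

### 2.4 Optimality

**Proposition 2:** *Let $\varepsilon>0$ and $s_1,\dots,s_r>0$. For each of the two thresholds of Proposition 1, there are two objects with one context, and an optimal matching between them, whose residual has nonzero singular values $s_1,\dots,s_r$ and for which (2) is an equality.*

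*Proof:* Let $\mathbf Y$ be a single point with zero context, and use no features. There is only one matching. It has $I=0$, and its residual is the context $A$ of $\mathbf X$. In view of (4), it suffices to find $A$ with the given singular values and with $\mathrm{GW}_\varepsilon(\mathbf X,\mathbf X)\ge2\sum_ig_\tau(s_i)$. For symmetric Gaussian contexts this cost was computed by Le et al. [12]. We give a short argument for both cases.

Let $S=\mathrm{diag}(s_i)$. Consider any coupling of two standard Gaussian vectors $x,y\in\mathbb R^r$ with finite mutual information, and put $L=\mathbb E\,xy^\top$ and $u_i=1-(LL^\top)_{ii}$. The maximum entropy property of Gaussian laws and Hadamard's inequality give

$$I(x;y)\ge-\tfrac12\log\det(\mathrm{Id}-LL^\top)\ge-\tfrac12\sum_i\log u_i.$$

Hence

$$\|S\|^2-\|SL\|^2+2\tau^2I(x;y)\ge\sum_i(u_is_i^2-\tau^2\log u_i)\ge\sum_ig_\tau(s_i).\tag{11}$$

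Exchanging $x$ and $y$ gives the same bound with $\|LS\|$ in place of $\|SL\|$.

In the symmetric case, take $A(x,x')=x^\top Sx'$ with $x$ standard Gaussian. A self-matching has energy $2\|S\|^2-2\langle SL,LS\rangle+\varepsilon I$. Since $2\langle SL,LS\rangle\le\|SL\|^2+\|LS\|^2$ and $\varepsilon=4\tau^2$, two applications of (11) give the claim.

In the other case, take $x=(x_1,x_2)$ standard Gaussian in $\mathbb R^{2r}$ and $A(x,x')=x_1^\top Sx'_2$. The energy is $2\|S\|^2-2\langle SL_1,L_2S\rangle+\varepsilon I$, with $L_k=\mathbb E\,x_ky_k^\top$. As $x_1$ and $x_2$ are independent, $I\ge I(x_1;y_1)+I(x_2;y_2)$. Since $\varepsilon=2\tau^2$, two applications of (11) again give the claim. ∎

Taking $r=1$, with $s_1=\tau$ or $s_1\to\infty$, shows that neither constant in (3) can be lowered. Taking all $s_i=\tau$ gives $S_\varepsilon=0$ with distortion $r\tau^2$, which is the example announced in Section 1.1.

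Equality is not confined to a trivial second object. Give $\mathcal N(0,\Sigma_1)$ and $\mathcal N(0,\Sigma_2)$ the inner product as context, and let π be a Gaussian coupling with nonsingular covariance Σ. The nonzero singular values of the residual have product $\det\Sigma$, and

$$\varepsilon I(\pi)=2\tau^2\log\frac{\det\Sigma_1\det\Sigma_2}{\det\Sigma}.$$

By (1) and the self-costs just computed, (4) is an equality whenever these singular values and the eigenvalues of $\Sigma_1,\Sigma_2$ are all at least τ.

## 3 APPLICATIONS

### 3.1 Context-Dependent Kernels and Self-Costs

In [1], $X$ is the finite set of all the interest points of a database. The matrix $D$ contains the Euclidean distances between their descriptors (squared distances are also allowed below), and $P_1,\dots,P_m$ are adjacency matrices. For $\alpha,\beta>0$, the CDK energy of a probability matrix $K$ on $X\times X$ is

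$$\mathcal E(K)=\sum_{x,y}K_{xy}D_{xy}+\beta\sum_{x,y}K_{xy}\log K_{xy}-\alpha\sum_a\operatorname{Tr}(KP_aK^\top P_a^\top).$$

**Proposition 3:** *For all $\alpha,\beta>0$ and every probability matrix $K$, the residuals $R^a_K=P_a(x,x')-P_a(y,y')$, as operators on $L^2(K)$, satisfy*

$$\sum_{a,i}\Big(s_i(R_K^a)-\sqrt{\beta/\alpha}\Big)_+^2\le\frac2\alpha\big(\mathcal E(K)-\min\mathcal E\big).$$

*Proof:* By Schoenberg's theorem [26], $\frac2\alpha D_{xy}=\|f(x)-f(y)\|^2$ for some Hilbert-valued $f$. Let μ and ν be the marginals of $K$. They define two objects with features $f$ and contexts $P_a$. With $\varepsilon=2\beta/\alpha$, expanding the squares gives $\mathcal E(K)=\frac\alpha2F(K)+U(\mu)+U(\nu)$, where

$$U(\mu)=\beta\sum_x\mu_x\log\mu_x-\frac\alpha2\sum_a\|P_a\|^2_{L^2(\mu\otimes\mu)}.$$

The minimum of $\mathcal E$ is at most the mean of its minima over $\Pi(\mu,\mu)$ and $\Pi(\nu,\nu)$. Hence $\mathcal E(K)-\min\mathcal E\ge\frac\alpha2\Delta(K)$. We conclude by (2), since $\tau_a^2\le\beta/\alpha$. ∎

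No contraction condition is needed here, and the guarantee improves as the context weight grows.

Next, let $\mathbf X$ be plain, and apply (4) with a single point of zero context as $\mathbf Y$. This gives

$$\mathrm{GW}_\varepsilon(\mathbf X,\mathbf X)\le2\sum_ig_{\sqrt\varepsilon/2}\big(s_i(A)\big)\le2\sqrt\varepsilon\sum_is_i(A).$$

By Proposition 2, Gaussian objects attain the first bound for every finite spectrum. They are thus the worst case for the entropic bias.

### 3.2 Graphs and Cut Distance

A *graphon* is a plain object whose context takes values in $[0,1]$. Finite graphs are special cases. The cut norm of a residual is $\|R\|_\square=\sup_{E,E'}|\int_{E\times E'}R\,d\pi\,d\pi|$. It is unchanged if indicators are replaced by $[0,1]$-valued functions. The cut distance is $\delta_\square=\inf_\pi\|R_\pi\|_\square$ [21].

**Proposition 4:** *For any two graphons, any $\varepsilon>0$ and any $\ell>1$,*

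$$\delta_\square\le\sqrt{S_\varepsilon}+\frac{\sqrt\varepsilon}2,\qquad S_\varepsilon\le2\ell^2\delta_\square+\frac{4(1+2/\varepsilon)}{\log\ell}.$$

*Hence $\delta_\square(\mathbf X_n,\mathbf Y_n)\to0$ if and only if $S_\varepsilon(\mathbf X_n,\mathbf Y_n)\to0$ for every $\varepsilon>0$.*

*Proof:* The first bound follows from (3) and $\|R\|_\square\le\|R\|_{\rm op}$.

For the second, put $J(A,B)=\sup_\pi\big(\langle A,B\rangle_\pi-\frac\varepsilon2I(\pi)\big)$, so that $S_\varepsilon=J(A,A)+J(B,B)-2J(A,B)$. The product coupling gives a nonnegative value, so only matchings with $I\le2/\varepsilon$ matter. Let $\pi\in\Pi(\mu,\mu)$ be such a matching, with density $p$. Since $p\log p\ge-1$, we have $\pi(p>\ell)\le(1+2/\varepsilon)/\log\ell$.

Given $\rho\in\Pi(\mu,\nu)$, form a Markov chain $\tilde x,x,y$ with $(\tilde x,x)\sim\pi$ and $(x,y)\sim\rho$. The law $\pi'$ of $(\tilde x,y)$ satisfies $I(\pi')\le I(\pi)$, and

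$$\langle A,A\rangle_\pi-\langle A,B\rangle_{\pi'}=\iint A(\tilde x,\tilde x')\Big[\iint R_\rho\;p(\tilde x,x)\,p(\tilde x',x')\,d\rho\,d\rho\Big]d\mu(\tilde x)\,d\mu(\tilde x').$$

Replacing $p$ by $p\mathbf 1_{p\le\ell}$ changes this quantity by at most $2\pi(p>\ell)$, and bounds the bracket by $\ell^2\|R_\rho\|_\square$. Thus

$$J(A,A)-J(A,B)\le\ell^2\delta_\square+\frac{2(1+2/\varepsilon)}{\log\ell}.$$

Exchanging $A$ and $B$ and adding gives the second bound. The equivalence follows by letting $n\to\infty$, and then $\varepsilon\to0$ or $\ell\to\infty$. ∎

### 3.3 Separation of Shapes

We now describe the pairs which $S_\varepsilon$ fails to separate.

**Proposition 5:** *Let $\mathbf X,\mathbf Y$ be plain objects with bounded contexts $A,B$, and suppose that $S_\varepsilon(\mathbf X,\mathbf Y)=0$. Then there are a probability space $(\Omega,\gamma)$, a symmetric kernel $C$ on it, and measure-preserving maps from $X$ and from $Y$ to Ω, both written θ, such that*

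$$A=C(\theta,\theta)+A',\qquad B=C(\theta,\theta)+B',$$

*where $A'$ and $B'$ annihilate all functions of θ and have operator norm at most $\sqrt\varepsilon/2$.*

In particular, if all the nonzero eigenvalues of $A$ and $B$ exceed $\sqrt\varepsilon/2$ in modulus, then $A'=B'=0$. Gluing μ and ν over γ then gives a matching with zero residual.

*Proof:* We may take both spaces to be copies of $[0,1]$ with Borel measures. The sets of couplings are then weakly compact, and $I$ is lower semicontinuous. Since the marginals are fixed, approximation by continuous functions shows that $\int h\otimes k\,d\pi$, for $h,k\in L^2$, and $\langle A,B\rangle_\pi$ are continuous in π. In particular, optimal matchings exist.

Let $Z=X\sqcup Y$, with the measure $\mu+\nu$. We use the following standard fact [24]. For a bounded measurable Λ, the functional $I(\pi)-\int\Lambda\,d\pi$ has a unique minimizer among couplings of given marginals, and its density has the form $u(x)u'(y)e^{\Lambda(x,y)}$ with $\log u,\log u'$ bounded. For a symmetric problem one may take $u'=u$.

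Let Λ be a bounded positive semidefinite kernel on $Z$. For $\pi\in\Pi(\mu,\nu)$ with $I(\pi)<\infty$, $\pi_1\in\Pi(\mu,\mu)$ and $\pi_2\in\Pi(\nu,\nu)$, set

$$\mathcal L=I(\pi_1)+I(\pi_2)-2I(\pi)-\int\Lambda\,d\pi_1-\int\Lambda\,d\pi_2+2\int\Lambda\,d\pi.$$

Suppose that $\pi_1,\pi_2$ are the minimizers just described, with densities $(u\otimes u)e^\Lambda$ and $(v\otimes v)e^\Lambda$. Let $c$ be the mass of $\rho=(u\otimes v)e^\Lambda\,\mu\otimes\nu$. The kernel $e^\Lambda$ is positive semidefinite, so $c\le1$ by the Cauchy–Schwarz inequality. Substituting the densities gives

$$\mathcal L=2\log c-2\,\mathrm{KL}(\pi\,|\,\rho/c)\le0.\tag{12}$$

This is a form of the positivity of the linear Sinkhorn divergence [8].

**Lemma 2:** *If $I(\pi)<\infty$, there are symmetric self-matchings $\pi_1,\pi_2$ with $I(\pi_1)+I(\pi_2)\le2I(\pi)$ such that the self-adjoint operator $M$ on $L^2(Z)=L^2(\mu)\oplus L^2(\nu)$ defined by*

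$$\langle(h,k),M(h,k)\rangle=\int h\otimes h\,d\pi_1+2\int h\otimes k\,d\pi+\int k\otimes k\,d\pi_2$$

*is positive semidefinite.*

*Proof of Lemma 2:* Assume first that $Z$ is finite. The function $\mathcal L$ is convex and continuous on the compact convex set of pairs of symmetric self-matchings, and it is affine in $\Lambda\succeq0$. By (12) and the minimax theorem [27], some pair satisfies $\mathcal L\le0$ for all $\Lambda\succeq0$. Taking $\Lambda=0$ gives the entropy bound. Taking large multiples of $(h,-k)\otimes(h,-k)$ gives $M\succeq0$.

In general, apply the finite case to the quotients by increasing generating partitions. Lift the self-matchings as in Step 3 of Section 2.3, and extract weak limits. The entropy bound survives by lower semicontinuity. Positivity holds on step functions, and hence everywhere by density. ∎

Now let π be optimal, and take $\pi_1,\pi_2,M$ from Lemma 2. With $H=A\oplus(-B)$,

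$$\chi:=\langle A,A\rangle_{\pi_1}+\langle B,B\rangle_{\pi_2}-2\langle A,B\rangle_\pi=\operatorname{Tr}(MHMH)=\|M^{1/2}HM^{1/2}\|^2\ge0.$$

Therefore

$$0=2S_\varepsilon\ge2F(\pi)-F(\pi_1)-F(\pi_2)=2\chi+\varepsilon\big(2I(\pi)-I(\pi_1)-I(\pi_2)\big)\ge0.$$

So $\pi_1$ and $\pi_2$ are optimal, $\chi=0$, and $I(\pi_1)+I(\pi_2)=2I(\pi)$.

Put $\hat A=A\oplus B$, and define

$$\theta(z)=\frac2{\sqrt\varepsilon}M^{1/2}\hat A(\cdot,z)\in L^2(Z),\qquad\Lambda(z,z')=\langle\theta(z),\theta(z')\rangle.$$

The map θ is bounded. On $X\times X$, the function $-\varepsilon\Lambda$ is the first variation of $-2\langle A,A\rangle_{\pi_1}$. As $\pi_1$ is optimal and $I$ is convex, $\pi_1$ minimizes $I-\int\Lambda$ over $\Pi(\mu,\mu)$. The same holds for $\pi_2$, so (12) applies. Here $\mathcal L=-4\chi/\varepsilon=0$, which forces $c=1$ and $\pi=\rho$.

Thus $M$ has kernel $w(z)w(z')e^{\Lambda(z,z')}$, with $w=u$ on $X$ and $w=v$ on $Y$. The marginal constraints give $1/w(z)=\int_Xw(x)e^{\Lambda(z,x)}d\mu(x)$ almost everywhere on $Z$, so $w$ is a function of θ. For $h\in L^2(Z)$,

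$$\langle h,Mh\rangle=\sum_{k\ge0}\frac1{k!}\Big\|\int_Zh\,w\,\theta^{\otimes k}\Big\|^2.$$

A finite signed measure with bounded support in a separable Hilbert space is determined by its moments, through its Fourier transform. Hence $Mh=0$ if and only if $h$ is orthogonal to the space $\mathcal R\subset L^2(Z)$ of functions of θ. Equivalently, the range of $M^{1/2}$ is dense in $\mathcal R$.

Since $M(\mathbf 1_X-\mathbf 1_Y)=0$, the map θ has the same law γ under μ and under ν. Moreover, $(\hat AM^{1/2}h)(z)=\frac{\sqrt\varepsilon}2\langle\theta(z),h\rangle$, so $\hat A$ maps $\mathcal R$ into itself. This means that $A$ and $B$ both preserve the functions of θ, and act on them as one and the same self-adjoint Hilbert–Schmidt operator $C$ of $L^2(\gamma)$. Let $A'$ and $B'$ be their restrictions to the orthogonal complements.

Finally, let $h\in L^2(\mu)$ be orthogonal to the functions of θ. The density of π depends only on $(\theta(x),\theta(y))$, so $\mathbb E_\pi[h(x)\,|\,y]=0$, and therefore $R_\pi h=Ah$. By (3),

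$$\|A'\|_{\rm op}\le\|R_\pi\|_{\rm op}\le\sqrt\varepsilon/2.$$

The same argument applies to $B'$. ∎

**Proposition 6:** *Let $\mu,\nu$ be compactly supported probability measures on $\mathbb R^d$, seen as plain objects with context $|x-x'|^2$. Let λ be the least eigenvalue of the covariance of μ. If $\varepsilon<16\lambda^2$, then $S_\varepsilon=0$ if and only if μ and ν are isometric. The conclusion can fail for $\varepsilon=16\lambda^2$, already in the plane.*

For measures on a common Euclidean space, this removes the logarithm and the dependence on dimension and diameter from [11, Proposition 4.3].

*Proof:* Isometric measures clearly have $S_\varepsilon=0$. For the converse, apply Proposition 5. Let the superscript ° denote compression to the functions of mean zero. Constants are functions of θ, so $A^\circ=C^\circ\oplus A'$ and $B^\circ=C^\circ\oplus B'$.

After centering μ, the kernel of $A^\circ$ is $-2\langle x,x'\rangle$. It has $d$ nonzero eigenvalues, each of modulus at least $2\lambda>\sqrt\varepsilon/2$. Hence $A'=0$ and $C^\circ$ has rank $d$. Since $B^\circ$ has rank at most $d$, also $B'=0$. Some matching therefore has zero residual. By continuity, its support is the graph of an isometry sending μ to ν.

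For the last claim, take the uniform measures on the vertices of a square and of a regular octagon, both inscribed in the unit circle. Both have covariance $\mathrm{Id}/2$, so $16\lambda^2=4$. Both satisfy $\mathbb Ee^{\langle v,x\rangle}\le e^{|v|^2/4}$. For the square this follows from $\cosh t\le e^{t^2/2}$, and the octagon is a mixture of two squares.

Consider a matching between any two of these measures, equal or not, and put $L=\mathbb E\,xy^\top$. The variational formula for relative entropy gives

$$I\ge\mathbb E\big[\langle4Ly,x\rangle-\tfrac14|4Ly|^2\big]=2\|L\|^2.$$

For $\varepsilon=4$, the energy is $4-8\|L\|^2+4I\ge4$, with equality at the product coupling. The three costs thus equal 4, and $S_\varepsilon=0$. ∎

## 4 DISCUSSION

**Invariance.** Both sides of (2) depend only on features, contexts and masses. The bound therefore inherits any invariance built into them, such as the similarity invariance obtained in [1].

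**Choice of the norm.** Section 2.4 shows that the operator norm in (3) cannot be replaced by any Schatten norm of finite order without introducing the dimension. Norms are taken with respect to the matching itself, which is a probability measure. Sparse contexts should thus be rescaled before the bound becomes informative. In Proposition 3 the marginals are free, and the guarantee concerns the points on which $K$ puts its mass.

**Runtime.** Proposition 1 holds for every matching, including the output of a local solver. The self-costs in Δ are global minima, however, so a numerical certificate requires lower bounds on them. We give no algorithm for these minima, and we make no claim about the convergence of the iteration of [1] at large context weights.

**Relation to graph limits and rate distortion.** Cut and spectral distances defined through couplings are studied, without entropy, in [23]. Borgs et al. [22] characterize cut convergence by the microcanonical free energies against all finite weighted graphs, and the second bound of Proposition 4 is a continuity estimate in that spirit. The first bound uses only three free energies, those of the two objects against each other and against themselves. For graphons, the common quotient of Proposition 5 is a fractional isomorphism in the sense of [25]. Finally, (1) has the form of Gaussian reverse water-filling [17, Ch. 10], with $\tau^2$ as the water level.

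## 5 CONCLUSION

We have found the exact amount of alignment that a debiased context-dependent energy guarantees, as a function of the spectrum of the residual. For symmetric contexts, entropy can hide the singular values up to $\sqrt\varepsilon/2$ and no larger ones, whatever the size of the objects. This ties entropic Gromov–Wasserstein matching to the cut distance, and gives the optimal separation threshold for Euclidean shapes.

The proof uses the squared loss and pairwise contexts in an essential way. Other losses, and contexts involving three or more points, would require a substitute for the small singular values of a random matrix, and they remain open.

## REFERENCES

[1] H. Sahbi, J.-Y. Audibert, and R. Keriven, "Context-dependent kernels for object classification," *IEEE Trans. PAMI*, 33(4):699–708, 2011.

[2] D. Haussler, "Convolution kernels on discrete structures," Tech. Rep., UC Santa Cruz, 1999.

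[3] J.-P. Vert, "The optimal assignment kernel is not positive definite," arXiv:0801.4061, 2008.

[4] S. Gold and A. Rangarajan, "A graduated assignment algorithm for graph matching," *IEEE Trans. PAMI*, 18(4), 1996.

[5] F. Mémoli, "Gromov–Wasserstein distances and the metric approach to object matching," *Found. Comput. Math.*, 11, 2011.

[6] G. Peyré, M. Cuturi, and J. Solomon, "Gromov–Wasserstein averaging of kernel and distance matrices," *ICML*, 2016.

[7] T. Vayer, L. Chapel, R. Flamary, R. Tavenard, and N. Courty, "Optimal transport for structured data with application on graphs," *ICML*, 2019.

[8] J. Feydy, T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé, and G. Peyré, "Interpolating between optimal transport and MMD using Sinkhorn divergences," *AISTATS*, 2019.

[9] T. Séjourné, PhD thesis, 2022, as cited in [11].

[10] G. Rioux, Z. Goldfeld, and K. Kato, "Entropic Gromov–Wasserstein distances: stability and algorithms," arXiv:2306.00182.

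[11] G. Houry, J. Feydy, and F.-X. Vialard, "Gromov–Wasserstein at scale, beyond squared norms," *ICML*, 2026, arXiv:2602.06658.

[12] K. Le, D. Le, H. Nguyen, D. Do, T. Pham, and N. Ho, "Entropic Gromov–Wasserstein between Gaussian distributions," arXiv:2108.10961.

[13] Z. Zhang, Z. Goldfeld, Y. Mroueh, and B. Sriperumbudur, "Gromov–Wasserstein distances: entropic regularization, duality, and sample complexity," arXiv:2212.12848.

[14] G. Rioux, J. Marks, R. Passeggeri, and Z. Goldfeld, "Discrete Gromov–Wasserstein duality: algorithms and isomorphism testing," arXiv:2609.03094, 2026.

[15] M. Cuturi, "Positivity and transportation," arXiv:1209.2655, 2012.

[16] A. Guionnet and O. Zeitouni, "Concentration of the spectral measure for large matrices," *Electron. Commun. Probab.*, 5, 2000.

[17] T. Cover and J. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[18] R. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley, 1982.

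[19] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[20] Z. Bai and J. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed., Springer, 2010.

[21] L. Lovász, *Large Networks and Graph Limits*, AMS, 2012.

[22] C. Borgs, J. Chayes, L. Lovász, V. Sós, and K. Vesztergombi, "Convergent sequences of dense graphs II. Multiway cuts and statistical physics," *Ann. of Math.*, 176, 2012.

[23] J. Breitung, T. Gervens, and M. Grohe, "Graph similarity meets optimal transport," arXiv:2611.05048, 2026.

[24] M. Nutz, *Introduction to Entropic Optimal Transport*, lecture notes, Columbia University, 2022.

[25] J. Grebík and I. Rocha, "Fractional isomorphism of graphons," *Combinatorica*, 42, 2022.

[26] I. J. Schoenberg, "Metric spaces and positive definite functions," *Trans. Amer. Math. Soc.*, 44, 1938.

[27] M. Sion, "On general minimax theorems," *Pacific J. Math.*, 8, 1958.
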